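# Size bounds for sample-based reformulations of non-separable chance constraints of fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract—** Given $M$ samples, a separable chance constraint can be replaced by one constraint on a sample quantile, at the price of an error of order $M^{-1/2}$ in the risk threshold. We ask how large an equally accurate approximation of the feasible set must be when the uncertainty enters through a fixed number $r\ge2$ of product terms. For every distribution, $O(M^{1-1/r})$ weighted scenarios suffice at all thresholds outside a set of arbitrarily small fixed measure. This improves on the order $M^{1-1/(r+1)}$ of discrepancy-based scenario reduction. Conversely, for a linear chance constraint and each large $M$, some distribution requires $\Omega(M^{1-1/r}/\ln M)$ scenarios at all thresholds bounded away from zero and one. Any encoding requires $\Omega(M^{1-1/r})$ bits in the worst case. For $r=2$, we show that the exceptional thresholds cannot be removed: at a prescribed threshold, the worst-case number of scenarios lies between $\sqrt M\,e^{\Omega(\sqrt{\ln M})}$ and $O(M^{4/7})$. We apply the results to the avoidance of a planar obstacle with a random center.

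## I. Introduction

A sample-based reformulation of a chance constraint should be both accurate and small. Vinod and Di Cairano [1] achieve both goals for *separable* constraints $\mathbb P\{f(z)+g(\boldsymbol w)\le0\}\ge\delta$. Their inner and outer approximations of the feasible set each store one sample quantile, and the error in the threshold decays as $M^{-1/2}$ with the number of samples $M$. They leave the extension to more general constraints as future work. Recent certificates for non-convex programs [2] also rely on additive uncertainty. We determine *what this accuracy costs in size once separability is relaxed*.

Existing approaches to non-separable constraints make different compromises. Sample approximation [3] is accurate, but keeps all $M$ scenarios. Probabilistic scaling [4] has a fixed size, but guarantees only an inner approximation. Discrepancy-based scenario reduction [5] preserves the probabilities of all events in a class. For halfspaces in $\mathbb R^r$ and error $\gamma$, this takes order $\gamma^{-2+2/(r+1)}$ points, by the matching bounds of Matoušek [6] and Alexander [7].

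A chance constraint, however, only compares probabilities with one threshold. In computational geometry, this corresponds to approximating one level of an arrangement. In the plane, a typical level can be approximated by $O(1/\gamma)$ segments [8], and [9] extends that construction to terrains in three dimensions. Lower bounds for related sketches, which must estimate the value of every query, appear in [10]. We are not aware of earlier matching bounds for a single threshold in general dimension.

Our contribution is to show that, at most thresholds, fixing the threshold saves exactly one dimension. The number of scenarios drops to order $\gamma^{-2+2/r}$, and this is optimal up to a logarithm. The single quantile of [1] is the case $r=1$ of this rate, and the only case with bounded size. For $r=2$, we also relate the exceptional thresholds to halving lines, and show that they can be strictly harder. Table I collects the bounds.

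**TABLE I.** Worst-case number of weighted scenarios at accuracy $\gamma\asymp M^{-1/2}$, up to constant factors.

| Setting | Lower bound | Upper bound | From [6] |
|---|---|---|---|
| Separable [1] | $1$ | $1$ | $M^{1/2}$ |
| Rank $r\ge2$, most thresholds | $M^{1-1/r}/\ln M$ | $M^{1-1/r}$ | $M^{1-1/(r+1)}$ |
| Rank $2$, prescribed threshold | $M^{1/2}e^{c\sqrt{\ln M}}$ | $M^{4/7}$ | $M^{2/3}$ |

## II. Preliminaries & Problem statement

We write $[n]=\{1,\dots,n\}$ and $q(A)=\sum_{i\in A}q_i$. The positive constants $c,C$ may change between lines, and depend only on parameters declared fixed. The rank $r\ge2$ is always fixed. The family $\mathcal H$ consists of the closed halfspaces of $\mathbb R^r$, together with $\emptyset$ and $\mathbb R^r$.

### A. Halfspace sets and brackets

For points $x_1,\dots,x_M\in\mathbb R^r$, a *halfspace set* is a set $\{i:x_i\in H\}$ with $H\in\mathcal H$. A *bracket* $[L,U]$ is the family of sets $A$ with $L\subseteq A\subseteq U$. Its *width* is $|U\setminus L|$. We use three known results.

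**Lemma 1** (Vapnik–Chervonenkis and Dudley bounds [11, Ch. 8]).

*a) With probability at least $1-\beta$, the empirical measure $P_M$ of $M$ i.i.d. samples from $P$ satisfies $\sup_{H\in\mathcal H}|P_M(H)-P(H)|\le C\sqrt{(1+\ln(1/\beta))/M}$.*

*b) For any points, any $q\in\mathbb R^M$, and a standard Gaussian vector $\boldsymbol y$, we have $\mathbb E\max_A|\sum_{i\in A}q_i\boldsymbol y_i|\le C\|q\|$, where $A$ ranges over the halfspace sets.*

**Lemma 2** (Cuttings [12], [13]). *Given $M$ hyperplanes in $\mathbb R^r$ and $1\le W<M$, the space is covered by the closures of at most $C(M/W)^r$ open connected cells, each of which meets at most $W$ hyperplanes. For $r=2$, the same holds for circles.*

**Lemma 3** (Partial coloring [14], [15]). *There is an absolute constant $\eta>0$ with the following property. Let $B_1,\dots,B_J\subseteq\mathbb R^n$, with $1\le J\le\eta n$, be closed symmetric convex sets of Gaussian measure at least $1/2$. Let $E$ be a subspace of codimension at most $\eta n$. Then some $y\in[-1,1]^n\cap E\cap\bigcap_jB_j$ has at least $\eta n$ entries equal to $\pm1$.*

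Lemma 3 is Rothvoss's theorem [14] applied to $\bigcap_jB_j$, whose measure is at least $2^{-J}$ by the Gaussian correlation inequality [15].

### B. Problem statement

We study the program
$$\min_{z\in\mathcal Z}\ f_0(z)\quad\text{subject to}\quad\mathbb P\{f(z)+h(z)^\top g(\boldsymbol w)\le0\}\ge\delta,\tag{1}$$
where $h$ and $g$ take values in $\mathbb R^r$. We call $r$ the *rank*. The separable case is $r=1$ with $h\equiv1$.

Let $P$ be the law of $g(\boldsymbol w)$. A decision $z$ satisfies the chance constraint exactly when $H_z=\{x:f(z)+h(z)^\top x\le0\}$ belongs to $\mathscr C_P(\delta)=\{H\in\mathcal H:P(H)\ge\delta\}$. We call $\mathscr S\subseteq\mathcal H$ a *$(\delta,\gamma)$-surrogate* for $P$ if
$$\mathscr C_P(\delta+\gamma)\subseteq\mathscr S\subseteq\mathscr C_P(\delta-\gamma).\tag{2}$$
Surrogates at the thresholds $\delta+\gamma$ and $\delta-\gamma$ give inner and outer approximations of (1). As in [1, Thm. 1], the first yields feasible decisions and the second bounds their suboptimality.

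A *format* is a collection of subsets of $\mathcal H$ that is chosen without knowledge of $P$. We consider three kinds.

1. A *$b$-bit format* is any collection with at most $2^b$ members.
2. The *$s$-scenario format* consists of the constraints
$$\textstyle\sum_{j=1}^sq_j\,\mathbb I\{x_j\in H\}\ge\tau,\tag{3}$$
with arbitrary $x_j\in\mathbb R^r$, $q_j\ge0$, and $\tau\in\mathbb R$. The usual mixed-integer encoding of (3) has $s$ binary variables.
3. An *$s$-parameter format* is indexed by $\theta\in\mathbb R^s$. For each $H$, membership is a Boolean combination of at most $\gamma^{-a}$ polynomial inequalities in $\theta$ of degree at most $\gamma^{-a}$, where $a$ is fixed. The dependence on $H$ is arbitrary. For example, $\theta$ may list $s$ sample quantiles or moments.

Let $s_P(\delta,\gamma)$ be the least $s$ for which some constraint (3) is a $(\delta,\gamma)$-surrogate for $P$.

**Problem 1.** *Determine the growth of $s_P(\delta,\gamma)$ as $\gamma\to0$ in the worst case over $P$, and decide whether another format can be substantially smaller.*

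**Remark 1.** Our upper bounds hold for all $f$ and $h$, convex or not. Our lower bounds apply to the linear constraint $\mathbb P\{z_0+z^\top\boldsymbol w\le0\}\ge\delta$, which realizes every $H\in\mathcal H$. They concern approximations of the whole feasible set, as in [1, Prop. 2]. They do not restrict a method that uses $f_0$ and returns only one decision.

## III. The size of a surrogate

We first construct small surrogates, and then show that their size is nearly optimal. Finally, we examine the thresholds that the construction excludes. The proofs are in the Appendix.

### A. Reducing the sample at one threshold

**Proposition 1.** *Consider $m$ points in $\mathbb R^r$, $J\ge1$ brackets of width at most $W\ge1$, and $\Delta>0$. There are weights $q\ge0$, supported on at most $C(J+mW/\Delta^2)$ of the points, such that $|q(A)-|A||\le\Delta$ for every halfspace set $A$ in one of the brackets.*

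By Lemma 2, $O((M/W)^r)$ brackets of width $W$ contain all the halfspace sets of a sample. Only a fraction of order $W/M$ of them matter at a typical threshold. This is the source of the saved dimension.

**Theorem 1.** *Let $\rho\in(0,1)$ and $x_1,\dots,x_M\in\mathbb R^r$. For all $\delta\in(0,1)$ outside a set of Lebesgue measure at most $\rho$, which depends on the points, some constraint (3) on at most $C\rho^{-1/r}M^{1-1/r}$ of the points is a $(\delta,M^{-1/2})$-surrogate for their empirical measure.*

Suppose that the points are i.i.d. samples from $P$. By Lemma 1a, with probability at least $1-\beta$, all these constraints are $(\delta,\gamma)$-surrogates for $P$ with $\gamma=C\sqrt{(1+\ln(1/\beta))/M}$. Fixing one good sample of size $\lceil C\gamma^{-2}\rceil$ gives, for every $P$ and $\gamma\in(0,1)$,
$$s_P(\delta,\gamma)\le C\rho^{-1/r}\gamma^{-2+2/r}\tag{4}$$
outside a set of thresholds of measure at most $\rho$.

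### B. A lower bound for all three formats

Let $\mathcal P$ be a finite family of distributions and $I\subset(0,1)$ an interval, possibly a single point. A *dial* is a family of halfspaces $(H_t)_{t\in[0,1]}$ such that, for some $\omega\in(0,1]$ and all $P\in\mathcal P$,
$$P(H_t)=o_P+\omega t\qquad\text{and}\qquad I\subseteq[o_P,o_P+\omega].$$
The value of $t$ at which a surrogate begins to accept $H_t$ reveals the *offset* $o_P$ up to an error $\gamma$.

**Proposition 2.** *Let $\gamma$ be sufficiently small, and let $|\mathcal P|\ge2^K$ with $K\ge\gamma^{-1/2}$. Suppose that there are at most $\gamma^{-2r}$ dials such that the offsets of any two members of $\mathcal P$ differ by at least $6\gamma$ on one of them. Consider any format with at most $K/2$ bits, or at most $cK/\ln(1/\gamma)$ scenarios or parameters. Then some $P\in\mathcal P$ has no $(\delta,\gamma)$-surrogate in this format for any $\delta\in I$.*

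To apply Proposition 2, we store information near a hyperplane and use the remaining dimension to turn the dials.

**Theorem 2.** *Fix $\mu\in(0,1/2)$, and let $\gamma$ be sufficiently small. Consider any format with at most $c\gamma^{-2+2/r}$ bits, or at most $c\gamma^{-2+2/r}/\ln(1/\gamma)$ scenarios or parameters. Some distribution on $\mathbb R^r$ with a density has no $(\delta,\gamma)$-surrogate in this format for any $\delta\in[\mu,1-\mu]$.*

One distribution is hard at all these thresholds at once, so (4) is optimal in $\gamma$ up to one logarithm. The bound holds even for a method that is given $P$ exactly.

### C. Exceptional thresholds in rank two

Let $V$ be a planar set of even size with no three points collinear. A *halving edge* is a pair of points whose line has equally many points of $V$ on each side. Let $\deg p$ count the halving edges at $p$, and define
$$\psi(n)=\max_{2\le|V|\le n}\ \frac1{|V|}\sum_{p\in V}\sqrt{\deg p}\ \ge1.$$

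**Theorem 3.** *Let $r=2$, fix $\delta\in(0,1)$, and put $S(\gamma)=\sup_Ps_P(\delta,\gamma)$. For all sufficiently small $\gamma$,*
$$\frac{c\,\psi(\gamma^{-1/5})}{\gamma\ln^2(1/\gamma)}\ \le\ S(\gamma)\ \le\ C\min\left\{\gamma^{-8/7},\ \frac{\psi(\gamma^{-3})\ln(1/\gamma)}{\gamma}\right\}.\tag{5}$$
*In particular, $S(\gamma)\ge\gamma^{-1}e^{c\sqrt{\ln(1/\gamma)}}$.*

Thus, for $r=2$, the rate in (4) does not extend to all thresholds, even with additional logarithmic factors.

### D. Discussion

*1) Is the worst threshold nearly as cheap as a typical one?* By (5), $S(\gamma)=\gamma^{-1-o(1)}$ if and only if $\psi(n)=n^{o(1)}$. By the Cauchy–Schwarz inequality, this holds if $n$ points always have at most $n^{1+o(1)}$ halving edges.

*2) What would a positive answer imply?* It would bound the number of halving edges by $n^{6/5+o(1)}$. Indeed, at most $n^{6/5}\psi(n)$ edges have an endpoint of degree at most $n^{2/5}$. The other edges are spanned by $n'\le n^{4/5}\psi(n)$ points and cross $O(n^2)$ times [17]. The crossing lemma bounds their number by $O(n'+(nn')^{2/3})=O(n^{6/5}\psi(n))$. For comparison, Dey's bound is $O(n^{4/3})$ [17], and the preprint [20] saves an unspecified power of $n$.

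## IV. Application: An obstacle with a random center

In the motion planning example of [1], each obstacle is a disc with a known center and a random radius. One inflated disc then describes the safe positions $y\in\mathbb R^2$. Suppose instead that the center is also random, so that the constraint is
$$\mathbb P\{\|y-\boldsymbol c\|\ge\boldsymbol\varrho\}\ge\delta,\qquad\boldsymbol\varrho>0.$$
A surrogate is now a set of positions that satisfies the analogue of (2). The constraint (3) becomes a lower bound on the total weight of the discs that $y$ avoids.

**Proposition 3.** *Fix $\mu\in(0,1/2)$, and let $\gamma$ be sufficiently small.*

*a) For every distribution and $\rho\in(0,1)$, at most $C/(\rho\gamma)$ weighted discs give a $(\delta,\gamma)$-surrogate for all $\delta$ outside a set of measure at most $\rho$.*

*b) For some known radius and some distribution of the center, at least $c/(\gamma\ln(1/\gamma))$ weighted discs are needed at every $\delta\in[\mu,1-\mu]$.*

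At the accuracy of $M$ samples and at most thresholds, uncertainty in the center therefore raises the worst-case number of discs from one to about $\sqrt M$.

## V. Conclusion and Future Work

The bounded size of the sample quantile reformulation is already lost at rank two. For fixed rank $r\ge2$ and most thresholds, the optimal worst-case number of scenarios at accuracy $M^{-1/2}$ is $M^{1-1/r}$, up to a logarithm. We have not removed this logarithm, nor determined the worst-case exponent at a prescribed threshold. The dependence on $r$, and on $\delta$ as it approaches one, also remains to be studied.

## References

[1] A. P. Vinod and S. Di Cairano, "Sample quantile-based programming for non-convex separable chance constraints," *Amer. Ctrl. Conf.*, 2023.

[2] A. J. Gallo, M. Zoggia, A. Falsone, M. Prandini, and S. Garatti, "Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints," arXiv:2602.21090, 2026.

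[3] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optim.*, vol. 19, 2008.

[4] M. Mammarella, V. Mirasierra, M. Lorenzen, T. Alamo, and F. Dabbene, "Chance constrained sets approximation: A probabilistic scaling approach," arXiv:2101.06052, 2021.

[5] R. Henrion, C. Küchler, and W. Römisch, "Scenario reduction in stochastic programming with respect to discrepancy distances," *Comput. Optim. Appl.*, vol. 43, 2009.

[6] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.

[7] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.

[8] J. Matoušek, "Construction of ε-nets," *Discrete Comput. Geom.*, vol. 5, 1990.

[9] S. Har-Peled, H. Kaplan, and M. Sharir, "Approximating the k-level in three-dimensional plane arrangements," arXiv:1601.04755, 2016.

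[10] Y. Li, H. Lin, and D. P. Woodruff, "The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines," arXiv:2211.07132, 2022.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[12] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, 1990.

[13] M. de Berg and O. Schwarzkopf, "Cuttings and applications," *Int. J. Comput. Geom. Appl.*, vol. 5, 1995.

[14] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, 2017.

[15] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[16] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

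[17] T. K. Dey, "Improved bounds for planar k-sets and related problems," *Discrete Comput. Geom.*, vol. 19, 1998.

[18] G. Tóth, "Point sets with many k-sets," *Discrete Comput. Geom.*, vol. 26, 2001.

[19] G. Nivasch, "An improved, simple construction of many halving edges," *Contemp. Math.*, vol. 453, 2008.

[20] OpenAI, "A power saving for planar halving lines," preprint, github.com/openai/math, 2026.

[21] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[22] B. Chazelle and A. Lvov, "A trace bound for the hereditary discrepancy," *Discrete Comput. Geom.*, vol. 26, 2001.

## Appendix

### 1) Proof of Proposition 1

Let $[L_j,U_j]$ be the brackets, and put $s_*=C_0(J+mW/\Delta^2)$ for a large constant $C_0$. We start from $q\equiv1$ and maintain
$$q\ge0,\qquad q([m])=m,\qquad q(L_j)=|L_j|,\qquad q(U_j)=|U_j|.\tag{6}$$

Suppose that the support of $q$ has size $s>s_*$. The set $F=\{i:0<q_i\le2m/s\}$ has at least $s/2$ elements. For $F_j=F\cap(U_j\setminus L_j)$, (6) gives $\sum_{i\in F_j}q_i^2\le2mW/s$. By Lemma 1b and Markov's inequality, the symmetric convex set
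$$B_j=\Big\{y\in\mathbb R^F:\ \Big|\sum_{i\in A\cap F_j}q_iy_i\Big|\le C\sqrt{mW/s}\ \text{ for all halfspace sets }A\Big\}$$
has Gaussian measure at least $1/2$.

Let $E$ be the subspace of those $y$ for which the update $q_i\leftarrow q_i(1+y_i)$, $i\in F$, preserves the equalities in (6). Its codimension is at most $2J+1$, so Lemma 3 applies when $C_0$ is large. After possibly changing its sign, the resulting $y$ has at least $\eta s/4$ entries equal to $-1$. The update therefore preserves (6) and multiplies the support size by at most $1-\eta/4$. For a halfspace set $A\in[L_j,U_j]$, it changes $q(A)$ by at most $C\sqrt{mW/s}$, because $q(L_j)$ is unchanged.

Repeat until the support size is at most $s_*$. The errors are dominated by a geometric series with sum at most $C\sqrt{mW/s_*}$. This is at most $\Delta$ when $C_0$ is large. ∎

### 2) Proof of Theorem 1

*Reduction to two cardinalities.* Every halfspace set can be strictly separated from its complement, so it survives a small perturbation of the points. We may therefore assume generic position. Put
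$$k_+=\lceil\delta M+\sqrt M\,\rceil,\qquad k_-=\lceil\delta M-\sqrt M\,\rceil-1.$$
It suffices to find $q\ge0$ with
$$|q(A)-|A||\le\sqrt M\quad\text{for all halfspace sets with }|A|\in\{k_-,k_+\}.\tag{7}$$

To see this, note that every halfspace set $A$ is an initial segment of the order induced by a generic linear function. If $|A|\ge\delta M+\sqrt M$, then $A$ contains a halfspace set of size $k_+$, so $q(A)\ge\delta M$. If $|A|<\delta M-\sqrt M$, then $A$ lies in a halfspace set of size $k_-$, so $q(A)<\delta M$. Hence (3) with $\tau=\delta M$ is the required surrogate.

*Counting brackets.* Let $W=\lambda M^{1-1/r}$, where $\lambda=(C_1/\rho)^{1/r}$ and $C_1\ge1$ is a large constant. If $W\ge M$, keep all the points.

Otherwise, identify non-vertical hyperplanes with their coefficient vectors in $\mathbb R^r$. Those passing through a given point form a hyperplane in coefficient space. Apply Lemma 2 to these $M$ hyperplanes. As the coefficients range over one cell, at most $W$ points change sides. The sets of points below, and the sets of points above, thus lie in two brackets of width at most $W$. Every halfspace set arises from an open set of coefficients, so it lies in one of these $O((M/W)^r)$ brackets.

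Let $J_k$ count the brackets that contain a set of size $k$. Each bracket is counted for at most $W+1\le2W$ values of $k$, so
$$\textstyle\sum_kJ_k\le CW(M/W)^r=CWM\lambda^{-r}.$$
Thus $J_k>W$ for at most $CM\lambda^{-r}$ values of $k$. Each value equals $k_-$ or $k_+$ on a set of thresholds of measure at most $2/M$.

Outside a set of measure $2C\lambda^{-r}\le\rho$, the sets in (7) therefore lie in at most $2W$ brackets. Proposition 1 with $\Delta=\sqrt M$ gives (7) with support size $O(W)$. ∎

### 3) Proof of Proposition 2

Let $\mathcal T$ consist of the halfspaces $H_t$ of all the dials, for $t\in\gamma\mathbb Z\cap[0,1]$. Then $|\mathcal T|\le\gamma^{-C}$. The *trace* of $\mathscr S$ is $\mathscr S\cap\mathcal T$.

Let $\mathscr S$ and $\mathscr S'$ be surrogates for distinct $P,P'\in\mathcal P$, at thresholds $\delta,\delta'\in I$ with $|\delta-\delta'|\le\gamma$. By symmetry, assume that $o_P\ge o_{P'}+6\gamma$ on some dial. The average of $P(H_t)$ and $P'(H_t)$ equals $\delta$ for some $t\in[0,1]$. Rounding $t$ down gives $H\in\mathcal T$ with
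$$P(H)\ge\delta+2\gamma,\qquad P'(H)\le\delta'-2\gamma.\tag{8}$$
Hence $H\in\mathscr S\setminus\mathscr S'$. Splitting $I$ into intervals of length at most $\gamma$, we see that one trace serves at most $\lceil1/\gamma\rceil$ members of $\mathcal P$. Since $K\ge\gamma^{-1/2}$, a format with at most $2^{K/2}$ traces fails for some $P$. This proves the claim for bits.

By Warren's bound [16], $m$ polynomials of degree at most $D$ in $s$ variables have at most $(8eDm)^s$ sign patterns. An $s$-parameter format therefore has at most $\gamma^{-Cs}$ traces.

In (3), each $x_j$ has at most $(8e|\mathcal T|)^r$ patterns of membership in $\mathcal T$. Once these are fixed, the trace is determined by the signs of $|\mathcal T|$ linear forms in $(q,\tau)$. This gives at most $\gamma^{-C(s+1)}$ traces. Both counts are at most $2^{K/2}$ when $s\le cK/\ln(1/\gamma)$. ∎

### 4) Proof of Theorem 2

Let $d=r-1$, let $\ell$ be even, and put $G=[\ell]^d$ and $n=\ell^d$.

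*A discrepancy estimate.* We use Alexander's method [7] to show that, for every $\chi\in\mathbb R^G$ with zero sum, some halfspace set $A\subseteq G$ satisfies
$$|\chi(A)|\ge c\|\chi\|/\sqrt\ell.\tag{9}$$
Take $A=\{x\in G:u^\top x\le b\}$, with $u$ uniform on the unit sphere and $b$ uniform on $[-\sqrt d\ell,\sqrt d\ell]$. This set separates $x$ from $x'$ with probability $c_1\|x-x'\|/\ell$, where $c_1$ depends only on $d$. We have $\chi(A)^2=-\chi(A)\chi(G\setminus A)$ and $\sqrt\pi\|v\|=\int_0^\infty(1-e^{-t^2\|v\|^2})t^{-2}dt$. Since $\chi$ sums to zero,
$$\mathbb E\chi(A)^2=-\frac{c_1}{2\ell}\sum_{x,x'}\chi_x\chi_{x'}\|x-x'\|=\frac{c_1}{2\sqrt\pi\,\ell}\int_0^\infty\sum_{x,x'}\chi_x\chi_{x'}e^{-t^2\|x-x'\|^2}\,\frac{dt}{t^2}.$$
The inner sum is nonnegative, because the Gaussian kernel is positive definite. For $t\ge t_0(d)$, we have $\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-t^2\|v\|^2}\le1/2$, so the inner sum is at least $\|\chi\|^2/2$. This proves (9).

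*The distributions.* As in [10], we use a code. For large $n$, a greedy choice gives at least $\binom n{n/2}/\sum_{i\le n/4}\binom ni\ge2^{n/6}$ subsets $B\subset G$ of size $n/2$ whose pairwise symmetric differences exceed $n/4$.

Let $P_B$ spread mass $2\mu/n$ uniformly on a small ball around $(x,0)\in\mathbb R^r$ for each $x\in B$. It spreads the remaining mass $1-\mu$ uniformly on the cube $[0,1]^d\times[1,2]$.

*The dials.* For each of the $O(n^d)$ halfspace sets $A\subseteq G$, choose an affine function $\alpha_A$ that is negative on $A$ and positive on $G\setminus A$. Consider the halfspaces
$$\{(x,x_r):\alpha_A(x)\le\theta x_r\},\qquad|\theta|\le\Theta.\tag{10}$$
For large $\Theta$, the fraction $t$ of the cube that lies in (10) increases continuously from zero to one with $\theta$. Now make the balls so small that (10) always contains the balls of $A$ and misses the others.

Parametrized by $t$, (10) is a dial for $I=[\mu,1-\mu]$, with $\omega=1-\mu$ and offsets $2\mu|A\cap B|/n\in[0,\mu]$. Apply (9) to the difference of the indicators of $B$ and $B'$. On some dial, their offsets differ by at least $c/\sqrt{n\ell}=c\ell^{-r/2}$.

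Take the largest even $\ell$ for which this is at least $6\gamma$. Then $n\asymp\gamma^{-2+2/r}$, and Proposition 2 applies with $K=n/6$. ∎

### 5) Proof of the upper bounds in Theorem 3

By Lemma 1a, it suffices to achieve (7) for $M=\lceil C\gamma^{-2}\rceil$ generic points. For a generic direction $\phi$, let $A_k(\phi)$ be the first $k$ points in that direction. During a full turn of $\phi$, this set changes by $e_k$ exchanges of one point for another, where $e_0=e_M=0$.

*First bound.* Dey's bound for consecutive levels [17] states that the sum of $e_k$ over any $W$ consecutive indices is $O(M^{4/3}W^{2/3})$. Let $W=\lceil M^{4/7}\rceil$ and $k\in\{k_-,k_+\}\cap[0,M]$. We can choose $0\le k'\le k\le k''\le M$ within distance $W$ of $k$ such that $e_{k'},e_{k''}=O(M^{4/3}W^{-1/3})$.

Cut the circle of directions into $O((M/W)^{4/3})$ arcs, on each of which $A_{k'}$ and $A_{k''}$ undergo at most $W$ exchanges each. On one arc, $A_k(\phi)$ stays in the bracket $[\bigcap_\phi A_{k'}(\phi),\bigcup_\phi A_{k''}(\phi)]$, whose width is at most $4W$. Proposition 1 gives (7) with $O((M/W)^{4/3}+W)=O(M^{4/7})$ points.

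*Second bound.* Let $d_p\le4M$ count the exchanges of $A_{k_-}$ and $A_{k_+}$ that involve the point $p$. An exchange of $A_k$ corresponds to a line through two points with $k-1$ points below it, or with $k-1$ points above it. All lines of one of these two types become halving lines after we add $|M-2k|$ points far above or far below. There are two types and two values of $k$, so
$$\textstyle\sum_p\sqrt{1+d_p}\le9M\psi(2M).\tag{11}$$

Split the points into $O(\ln M)$ classes of the form $D\le1+d_p<2D$. Let $\Delta\ge1$ be $\sqrt M$ divided by the number of classes. A class of $m$ points takes part in at most $2mD$ exchanges.

Cut the circle into arcs with at most $W=\lceil\Delta\sqrt D\,\rceil$ of these exchanges. The restrictions of $A_{k_\pm}(\phi)$ to the class then lie in $O(1+mD/W)$ brackets of width at most $2W$. Proposition 1 achieves error $\Delta$ on this class with $O(1+m\sqrt D/\Delta)$ points. Adding over the classes and using (11) gives (7) with $O(\sqrt M\,\psi(2M)\ln M)$ points. ∎

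### 6) Proof of the lower bounds in Theorem 3

The replacement of points by progressions below comes from Tóth's construction [18] (see also [21, Ch. 11]). The eigenvalue estimate is in the style of [22].

*Step 1: Selecting edges.* Let $V$ attain $\psi(\gamma^{-1/5})$, put $n=|V|$, and rotate $V$ so that its abscissas are distinct. Grouping the degrees dyadically gives $D\ge1$ and $n'$ points of degree at least $D$, with $n'\sqrt D\ge cn\psi(\gamma^{-1/5})/\ln(1/\gamma)$.

In a maximum cut of the graph of halving edges, at least half of the edges at each vertex cross the cut. One side contains a set $O$ of at least half of the $n'$ points. We call them *owners*. Each owner selects $\ell=\lceil D/2\rceil\le n$ of its edges that cross the cut. The other endpoint of a selected edge is never an owner, and
$$|O|\sqrt\ell/n\ge c\,\psi(\gamma^{-1/5})/\ln(1/\gamma).\tag{12}$$
Put $\mu=\min(\delta,1-\delta)$ and $R=\lfloor\mu/(720\,n\ell^{3/2}\gamma)\rfloor$. Since $n\ell^{7/2}\le\gamma^{-9/10}$, we have $R\ge\ell^2$ for small $\gamma$.

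*Step 2: Placing mass.* We use parameters $\kappa,\epsilon,\nu>0$, chosen sufficiently small in this order. Replace each non-owner $v$ by unit atoms at $v+(0,j\epsilon)$, $j\in[2\ell]$. Replace each owner $p$ by unit atoms at $p+(0,j\kappa\epsilon)$, $j\in[\ell]$, and by one *gadget* of unit mass for each of its selected edges. Every point of $V$ thus accounts for mass $2\ell$.

For a selected edge $e=pv$, let $k_e\le\ell-1$ count the other selected edges $pv'$ with $v'$ below the line $pv$. Let $\Lambda_e$ be the line through
$$p+(0,(\ell+\tfrac12)\kappa\epsilon)\qquad\text{and}\qquad v+(0,(\ell-k_e)\epsilon).$$
Introduce affine coordinates $(\xi,\zeta)$ for $e$. The coordinate $\xi$ depends only on the abscissa, and equals $-\kappa$ at $p$ and $1$ at $v$. The signed vertical height above $\Lambda_e$ is $\epsilon\zeta$.

The gadget of $e$ has mass $\chi_{e,u}/(\ell R)$ at $(\xi,\zeta)=\nu u$ for each $u\in[\ell]\times[R]$. Its remaining mass is at $(\xi,\zeta)=(0,\nu R)$. The vector $\chi\in[0,1]^T$, with $T=|O|\ell^2R$, is free.

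*Step 3: The dials.* For a selected edge $e=pv$, $i\in[\ell]$, and an integer $b\in[-\ell^2,R-1]$, consider the halfplanes
$$\zeta\le(i+\sigma)\xi+\nu(b+\tfrac12),\qquad|\sigma|\le1/(4\ell).\tag{13}$$
As $\epsilon,\nu\to0$, their boundaries tend to the line $pv$. The gadget of an edge $p'v'$ tends to the point $(p'+\kappa v')/(1+\kappa)$, which lies on that edge close to $p'$. Hence (13) contains exactly the following mass.

- It contains the mass $\ell(n-2)$ of the $(n-2)/2$ points below $pv$, including their gadgets.
- It contains $k_e$ of the other gadgets of $p$.
- It contains $\ell-i$ atoms of $p$, since its boundary passes above $p$ at height $\epsilon[(\ell+\frac12-i-\sigma)\kappa+\nu(b+\frac12)]$.
- It contains the first $\ell-k_e+i-1$ atoms of $v$, since its boundary passes above $v$ at height $\epsilon[\ell-k_e+i+\sigma+\nu(b+\frac12)]$. The next atom lies strictly outside for the smallest $\sigma$ and strictly inside for the largest.
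- It contains the grid atoms of gadget $e$ with $u_2\le iu_1+b$, since $|\sigma u_1|\le1/4$. Call their total mass $y_{e,i,b}\in[0,1]$.

Spread every atom uniformly on a sufficiently small disc. The mass of (13) is then $\ell n-1+y_{e,i,b}+t$, where $t$ does not depend on $\chi$ and runs continuously from zero to one with $\sigma$.

Multiply all masses by $\omega=\mu/(\ell n)$, so that the total is $2\mu$. Add mass $\delta-\mu$ on a disc far below and mass $1-\delta-\mu$ on a disc far above. The resulting distribution $P_\chi$ gives (13) the probability
$$\delta+\omega(y_{e,i,b}-1+t).$$
We obtain at most $2T\le\gamma^{-2}$ dials for $I=\{\delta\}$.

*Step 4: Separating the offsets.* Define the incidence matrix $Z$ by
$$(Z\chi)_{e,i,b}=\sum_{u:\,u_2=iu_1+b}\chi_{e,u}=\ell R\,(y_{e,i,b}-y_{e,i,b-1}),\qquad-\ell^2<b<R.$$
It has at most $2T$ rows. Each row of $Z^\top Z$ has diagonal entry $\ell$, at most $\ell(\ell-1)$ other entries equal to one, and zeros elsewhere. The eigenvalues of $Z^\top Z$ therefore have mean $\ell$ and mean square at most $2\ell^2$. By the Paley–Zygmund inequality, $K\ge T/8$ of them are at least $\ell/2$. Let the rows of $\Pi\in\mathbb R^{K\times T}$ be corresponding orthonormal eigenvectors.

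The volume of the zonotope $\Pi[0,1]^T$ is the sum of the absolute values of the maximal minors of $\Pi$. Their squares sum to one by the Cauchy–Binet formula, so this volume is at least one. A ball of radius $\sqrt K/10$ in $\mathbb R^K$ has volume at most $(2\pi e/100)^{K/2}\le2^{-K}$. A maximal packing thus gives at least $2^K$ vectors $\chi\in[0,1]^T$ whose images under $\Pi$ are at pairwise distance at least $\sqrt K/10$.

For two such vectors, $\|Z(\chi-\chi')\|^2\ge\ell T/1600$. Some entry of $Z(\chi-\chi')$ then has absolute value at least $\sqrt\ell/60$. On one of the two dials that define this entry, the offsets differ by at least
$$\frac{\omega\sqrt\ell}{120\,\ell R}=\frac{\mu}{120\,n\ell^{3/2}R}\ge6\gamma.$$
Moreover, $K\ge|O|\ell^2R/8\ge c|O|\sqrt\ell/(n\gamma)$. Now (12) and Proposition 2 give the lower bound in (5).

*Step 5: The growth of $\psi$.* For each $i\ge1$, Nivasch [19] constructs $n_i$ points of which $m_{i-1}$, the "bold" points, lie on $2^{i+1}+1$ halving edges each. Here $n_0=2$, $m_{-1}=m_0=1$, and
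$$m_i=(2^{i+1}+1)m_{i-1},\qquad n_i=2^in_{i-1}+m_{i-1}+m_{i-2}.$$
These edges survive a small perturbation into general position.

The recurrences give $n_i/m_{i-1}\le n_{i-1}/m_{i-2}+2$. Hence $n_i\le(2i+4)m_{i-1}$ and $\ln n_i=O(i^2)$. It follows that $\psi(n_i)\ge2^{i/2}/(2i+4)$. Since $\psi$ is nondecreasing, $\psi(n)\ge e^{c\sqrt{\ln n}}$ for all large $n$. Substitution in (5) proves the last claim. ∎

### 7) Proof of Proposition 3

*a)* After squaring, the constraint has rank three. By Lemma 1a, there are $M=\lceil C\gamma^{-2}\rceil$ open discs whose empirical avoidance probabilities have error at most $\gamma/2$, with $M^{-1/2}<\gamma/2$. Let $A(y)$ be the set of discs that $y$ avoids. After the radii are slightly reduced, each of these finitely many sets is attained on an open set of positions.

For each $W=2^j\sqrt M<M$, $j\ge0$, Lemma 2 therefore places all the sets $A(y)$ in $O((M/W)^2)$ brackets of width at most $W$. Retain a bracket $[L,U]$ if $||L|-\delta M|\le3W$. This happens on a set of thresholds of measure at most $6W/M$. The total number retained, averaged over $\delta$, is $O(\sum_WM/W)=O(\sqrt M)$. By Markov's inequality, it is $O(\sqrt M/\rho)$ outside a set of measure $\rho$.

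Carathéodory's theorem gives weights $q\ge0$ with support size $O(\sqrt M/\rho)$ such that $q(L)=|L|$ and $q(U)=|U|$ for all retained brackets. If $||A(y)|-\delta M|>\sqrt M$, choose $W$ with $W<||A(y)|-\delta M|\le2W$. The bracket of $A(y)$ at this scale is retained. Both $|L|$ and $|U|$ lie strictly on the same side of $\delta M$ as $|A(y)|$, and hence so does $q(A(y))$. Thus $q(A(y))\ge\delta M$ defines a surrogate.

*b)* Use the proof of Theorem 2 with $r=2$. Complementing $A$ does not change $|\chi(A)|$, so we may take every halfplane (10) in the form $\{x:x_1\le b+\theta x_2\}$. Identify this halfplane with the position $y=(\theta,b)$. A realization $x$ then forbids the open halfplane $\{y:y_2<x_1-x_2y_1\}$.

Replace the forbidden halfplane by the open disc of radius $\varrho$ inside it that touches its boundary at $(0,x_1)$. These discs increase to the halfplane as $\varrho\to\infty$. For large $\varrho$, the probabilities therefore change by less than $\gamma$ at all of the finitely many positions in $\mathcal T$ and for all $P\in\mathcal P$. By (8), the surrogates are still distinguished by their traces. Warren's bound again shows that $s$ weighted discs have at most $\gamma^{-C(s+1)}$ traces. The counting in Proposition 2, with $K\asymp1/\gamma$, completes the proof. ∎
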